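# Spacetime-Optimal Fault-Tolerant State Preparation on Any Bounded-Degree Architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that protecting arbitrary quantum state preparation against noise costs only a constant factor in spacetime. Consider any connected bounded-degree array of $Q\ge\mathrm{polylog}\,N$ qubits with diameter $\Delta$, in which every gate and idle step fails at a small constant rate. We prepare any $N$-dimensional state, in encoded form and to error $\epsilon\ge 2^{-\mathrm{polylog}\,N}$, in physical depth $O(N\log(1/\epsilon)/Q)+\Delta\,\mathrm{polylog}\,N$. When the first term dominates, the spacetime allocation is $O(N\log(1/\epsilon))$. Almost every state requires this much on the same hardware *without* noise. The result holds even on a line, with no measurements and no classical processing at run time. Its main ingredient is an error-correcting code for table lookups whose redundancy tends to zero. We extend the result to many copies of a state and to unitary synthesis. For lookups on a line, the overhead factor tends to $1$ as the noise rate tends to $0$.

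## 1 Introduction

Quantum algorithms for simulation, linear algebra and learning often begin by loading classical data into a state

$$|\psi\rangle=\sum_{i=0}^{N-1}\psi_i|i\rangle,\qquad N=2^n .$$

Gui, Dalzell, Achille, Suchara and Chong [1] proposed measuring the cost of this step by its **spacetime allocation**, the number of active qubits summed over all time steps. They achieved $O(N\log(n/\epsilon))$ with the gates $\{\mathrm{H,S,T,CNOT}\}$. One motivation for their metric is that a fault-tolerant computer must keep correcting every active qubit, even an idle one.

Their bound counts noiseless qubits with unrestricted connectivity. What a computer spends is the spacetime of noisy qubits with fixed wiring, and general methods for passing from one to the other lose a growing factor. The usual surface-code estimate loses $\log^3(N/\epsilon)$ (see, e.g., [2]). The best general scheme we know of loses one logarithm and needs all-to-all connectivity [3, 4]. No scheme has constant overhead for all circuits [5], and under geometric locality even storing qubits has unbounded overhead [6].

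We prove that arbitrary state preparation avoids this loss.

**Theorem 1.1.** *For every degree bound there are constants $p_{\rm th}>0$ and $c$ such that the following holds for all large $n$. Let $\epsilon\le 1/4$ satisfy $\log(1/\epsilon)\le 2^{n^{1/21}}$, and put $\Lambda=\log^c(N/\epsilon)$. Take any connected graph obeying the degree bound, with $Q\ge\Lambda$ qubits and diameter $\Delta$. Under local stochastic noise of rate at most $p_{\rm th}$, every $n$-qubit state can be prepared on this graph, in encoded form and to trace distance $\epsilon$, in depth*

$$O\!\left(\frac{N\log(1/\epsilon)}{Q}\right)+\Delta\Lambda .$$

*If $Q\Delta\Lambda\le N$, the spacetime allocation is $O(N\log(1/\epsilon))$. This is optimal for almost all states, even among noiseless circuits on the same graph.*

At optimal allocation, the depth can be polylogarithmic on a binary tree and $\tilde O(N^{1/(k+1)})$ on a $k$-dimensional grid.

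| Method | Connectivity | Noise rate | Spacetime |
|---|---|---|---|
| Gui et al. [1] | all-to-all | zero | $O(N\log(n/\epsilon))$ |
| Surface-code compilation [2] | 2D grid | constant | logical volume $\times\,O(\log^3(N/\epsilon))$ |
| Han and Liu [3] | all-to-all | constant | logical volume $\times\,O(\log(N/\epsilon))$ |
| **This work** | **any bounded-degree graph** | **constant** | $O(N\log(1/\epsilon))$ |
| Lower bound (Lemma 2.1) | any bounded-degree graph | zero | $\Omega(N\log(1/\epsilon))$ |

*Table 1: Cost of preparing an arbitrary state. Volume means width times depth.*

Our results are:

1. A fault-tolerant lookup in a table of $N$ bits that takes physical volume $O(N)$, from which Theorem 1.1 follows (Sec. 3).
2. Preparation of $2^{o(n/\log n)}$ copies of a state at the asymptotic cost of one, on the same noisy hardware (Sec. 4).
3. Fault-tolerant synthesis of any unitary in the optimal volume $O(N^2\log(1/\epsilon))$ for $\epsilon\le1/N$ (Sec. 5.1).
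4. Overhead $1+\eta$ for lookups on a line, for any $\eta>0$ (Sec. 5.2).

These are fixed-wiring quantum counterparts of theorems of Pippenger [7] and Uhlig [8], who showed that almost all Boolean functions can be computed by noisy classical gates with constant redundancy.

The construction alternates two steps. **MERGE** builds a large lookup from many small ones. It corrects several faulty small lookups while increasing the total table size by a factor of only $1+o(1)$. Its control logic must be reliable, but is tiny compared with a small lookup. **PROTECT** applies ordinary code concatenation to the control logic and leaves the small lookups unchanged. Heavy protection is therefore confined to a vanishing fraction of spacetime at each scale, and the losses over all scales form a convergent product.

The result is asymptotic. The constants in our proof are far too large, and its threshold far too small, for practical use.

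## 2 Background

### 2.1 Gates and noise

Logarithms are to base 2, and constants may depend on the degree bound. In each layer of a circuit, every qubit belongs to one *location*: an idle step, $\mathrm H$, $\mathrm S$, $\mathrm T$, a reset to $|0\rangle$, or a CNOT along an edge. The first layer of each circuit we construct resets the qubits that carry no input and idles the others.

Under *local stochastic noise* of rate $p$, a random set $\mathcal F$ of locations is faulty, and $\Pr[A\subseteq\mathcal F]\le p^{|A|}$ for every set $A$. A faulty location hands its qubits to an environment when it starts and receives qubits back when it ends. The environment also receives the qubits discarded by resets. It knows $\mathcal F$ and may perform any quantum operation on what it holds.

Inputs and outputs are encoded in a fixed concatenated code of polylogarithmic length. Correctness refers to perfectly encoded inputs and ideally decoded outputs. State preparation has no inputs.

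We repeatedly use the following **replacement principle**. Fix the faulty locations of a subcircuit and insert a Pauli operator after each. Fix basis states for all other qubits that it exchanges with the environment. Suppose that, for every such choice, the resulting map on the data is a multiple of the same isometry $U$. Pauli operators span all operators, so the subcircuit is the tensor product of $U$ with a process that does not touch the data. The environment can perform that process alone, by running the subcircuit on dummy data. We may therefore replace the subcircuit by an ideal $U$.

### 2.2 Spacetime allocation

A qubit is *free* while it waits in $|0\rangle$, after initialization or a reset, for its next gate. Otherwise it is *active*. Output qubits count as active in the last layer. The allocation $\mathrm{SA}$ is the number of active (qubit, layer) pairs. A circuit of depth $D$ on $Q$ qubits has $\mathrm{SA}\le QD$. Our upper bounds hold for the full volume $QD$.

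### 2.3 Lower bounds

**Lemma 2.1.** *Fix a bounded-degree graph, its output qubits and a decoding channel. For $\epsilon\le1/4$, all but a $2^{-\Omega(N)}$ fraction of $n$-qubit states require $\mathrm{SA}=\Omega(N\log(1/\epsilon))$ to prepare to trace distance $\epsilon$. This holds even for noiseless circuits with measurements and adaptive control, where $\mathrm{SA}$ is maximized over outcomes.*

*Proof.* Fix all measurement outcomes. Link two active pairs if they share a CNOT or are consecutive on a wire. The normalized output depends only on the components that contain the outputs. A graph search from the outputs describes these components with $O(1)$ bits per pair: its operation, its outcome or partner, and whether its neighbors in time are active. So the branches of all circuits with allocation at most $s$ produce only $2^{O(s)}$ decoded states $\varrho$.

If $|\psi\rangle$ is prepared to error $\epsilon$, some branch has $\langle\psi|\varrho|\psi\rangle\ge1-\epsilon$. Then $|\psi\rangle$ has squared overlap at least $1-2\epsilon$ with the top eigenvector of $\varrho$. Such states have Haar measure $(2\epsilon)^{N-1}\le\epsilon^{(N-1)/2}$. A union bound finishes the proof. ∎

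### 2.4 Upper bounds in prior work

**Without noise.** Zhang and Yuan [9] obtain gate count $O(N\log(1/\epsilon))$, and Yuan, Allcock and Zhang [10] study restricted connectivity with continuous gates. If any two qubits may interact, the choice of pair carries information. The counting bound then drops by a logarithm, and Rosenthal [11] attains it in gate count. We do not determine whether noisy circuits with unrestricted connectivity can attain that smaller bound.

**With noise.** Bucket-brigade memories tolerate inverse-polylogarithmic noise [12]. Singal and Smith [13] grade the code distance along the tree and obtain $O(N)$ qubits, but their infidelity bound is a constant. The distillation protocols of Dalzell et al. [14] and Shen and Choi [15] reach small error by calling a noisy lookup device a growing number of times. When that device is a circuit on bounded-degree hardware, each call costs $\Omega(N)$.

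**Techniques.** MERGE hides an address by a random low-degree map, an idea from instance hiding [16]. Coded storage, Reed–Muller codes and single-probe servers all appear in private information retrieval [17–19]. Hastings and Haah [20] punctured Reed–Muller codes on a Hamming ball to distill magic states, and we use the same puncturing. A convergent product of rates underlies the constant space overhead of Yamasaki and Koashi [21]. PROTECT adapts standard level reduction [22–24]. The new ingredient is a lookup code that has rate tending to one and whose queries and syndromes all come from a short seed. The short seed is what permits a local layout.

## 3 MERGE+PROTECT State Preparation

For $f:\{0,1\}^n\to\{0,1\}$, the *$n$-bit lookup* is

$$O_f|x,b\rangle=(-1)^{bf(x)}|x,b\rangle .$$

Conjugating the last qubit by $\mathrm H$ gives $|x,b\rangle\mapsto|x,b\oplus f(x)\rangle$.

By App. A.1, we may assume that the hardware graph $\Gamma_0$ is *ordered*. This means that its vertices are numbered, consecutive vertices are adjacent, and every interval induces a subgraph of diameter at most $\Delta$. A line is already ordered.

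Let $\kappa$ and $\tau$ be the constants of Sec. 3.2. Form $\Gamma_{j+1}$ by cutting $\Gamma_j$ into *cells* of $\kappa$ consecutive sites, contracting each cell and dropping leftover sites. Each $\Gamma_j$ is ordered and has degree $O(\kappa^j)$. One level-$j$ site will occupy $\kappa^j$ physical qubits, and one level-$j$ layer will take $\tau^j$ physical layers.

The *machine* $\mathcal M(j,n,W,D,q)$ runs circuits on $\Gamma_j$ with two kinds of locations:

- Ordinary locations, with fault rate $p_j$. Here $p_0=p$ and $p_{j+1}=c_1p_j^2$, where $c_1\ge1$ is fixed in Sec. 3.2.
- Arbitrary $n$-bit lookups, with fault rate $q$. Each occupies $W$ consecutive sites for $D$ layers and acts on the first $n+1$ of them, its *ports*. The other sites are scratch. They are always handed to the environment and returned in an arbitrary state.

Any set of locations is entirely faulty with probability at most the product of their rates. We assume $c_1p\le1/2$, so that $p_{j+1}\le p_j/2$ and $p_j\le2^{-2^j}$.

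One machine *simulates* another if every circuit for the second compiles to a circuit for the first, such that any allowed noise on the compiled circuit becomes, after decoding, allowed noise on the original. Simulations compose.

### 3.1 MERGE circuit structure

We first need a sparse-recovery sketch of a standard type [25], together with a bound on its degree.

**Lemma 3.1.** *For all $m,t\ge1$ there is a map $\phi:\mathbb F_2^m\to\mathbb F_2^{\mathrm{poly}(m,t)}$ whose coordinates have degree at most $r=\lceil\log(2m(t+1))\rceil+1$, with the following property. Every set $E$ of at most $t+1$ points can be recovered from its sketch $\sum_{z\in E}\phi(z)$. Evaluation and recovery take time $\mathrm{poly}(m,t)$.*

*Proof.* Let $\mathbb K$ be the field with $2^{r-1}$ elements, and write $z(\alpha)=\sum_i z_i\alpha^{i-1}$. For each $(\alpha,v)\in\mathbb K^2$, let $\phi(z)$ contain the block $[z(\alpha)=v]\cdot(1,z)$. The indicator is a product of $r-1$ affine functions of $z$, which gives the degree bound.

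Fix any $y$. At most $(t+1)(m-1)<|\mathbb K|/2$ values of $\alpha$ satisfy $y(\alpha)=z(\alpha)$ for some $z\in E\setminus\{y\}$. For every other $\alpha$, block $(\alpha,y(\alpha))$ of the sketch reads $(1,y)$ if $y\in E$, and zero otherwise. A majority vote over $\alpha$ therefore decides whether $y\in E$. Every member of $E$ appears in some block, so only polynomially many candidates need testing. ∎

**Lemma 3.2 (MERGE).** *Let $n$ be large, $\nu\le n^{1/4}$ and $n\le t\le2^{n^{1/20}}$. There are $M=(1+O(n^{-1/5}))2^{n-\nu}$ and $L=t^{O(1)}$ such that, for every integer $P\ge1$, the machine $\mathcal M(j,\nu,W,D,q)$ simulates $\mathcal M(j,n,W',D',q')$ with no change of depth, where*

$$\begin{aligned}
W'&=P(W+L),\\
D'&=\big(M/P+O(n)\big)(D+L)+O\big(nL\kappa^j\min(\Delta,W')\big),\\
q'&=(Mq)^{t+1}+W'D'p_j .
\end{aligned}$$

*Proof.* **Encoding the table.** Put $m=n-\nu-\lceil\log n\rceil$, take $\phi$ and $r$ from Lemma 3.1, and set

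$$d=\left\lfloor\frac{m-2-(\nu+1)r}{2}\right\rfloor,\qquad I=\{z\in\mathbb F_2^m:|z|\le d\},\qquad \Sigma=\mathbb F_2^m\setminus I .$$

We have $m/2-d=O(n^{3/10})$, and each Hamming weight contains $O(2^m/\sqrt m)$ points. Hence $|\Sigma|/|I|=1+O(n^{-1/5})$.

Split the table into $2^{n-\nu}$ subtables with $\nu$-bit addresses. Arrange these in $k=\lceil2^{n-\nu}/|I|\rceil=\Theta(n)$ groups of size $|I|$, padding with zero tables. An address then determines, in polynomial time, a group $g$, a point $a\in I$ and a remainder $x\in\mathbb F_2^\nu$.

Consider one group, with subtables $(f_a)_{a\in I}$. Identify points with subsets of $\{1,\dots,m\}$ and define, over $\mathbb F_2$,

$$\ell_a(z)=\sum_{J\supseteq a,\ |J|\le d}\ \prod_{i\in J}z_i,\qquad F_z(x)=\sum_{a\in I}\ell_a(z)f_a(x).$$

The polynomial $\ell_a$ has degree at most $d$. Its value is $0$ unless $a\subseteq z$, in which case it is $\sum_{i\le d-|a|}\binom{|z|-|a|}{i}\bmod 2$. It is therefore easy to evaluate, and it equals $[z=a]$ for $z\in I$.

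We make one small lookup to $F_z$ for each $z\in\Sigma$. Over all groups this gives $M=k|\Sigma|=(1+O(n^{-1/5}))2^{n-\nu}$ calls.

**Encoding the query.** For $1\le i\le m$, let $h_i(z)$ be the elementary symmetric polynomial of degree $d+1$ in $z_1,\dots,z_i$. The vector $h(z)$ vanishes on $I$. It is nonzero on $\Sigma$, because each $z\in\Sigma$ has a prefix of weight exactly $d+1$.

The *seed* is a pair of binary matrices $Y,Y'$, with $\nu$ and $m$ rows respectively and one column for each coordinate of $\phi$. Given $(a,x)$ and a control bit $\beta$, define

$$x_z=x+Y\big(\phi(z)+\phi(a)\big),\qquad b_z=\beta\,\ell_a(z)+h(z)^{\mathsf T}Y'\phi(z).\tag{1}$$

As a function of $z$, the product $b_zF_z(x_z)$ has degree at most $(d+1+r)+(d+\nu r)<m$. Its sum over $\mathbb F_2^m$ is therefore zero. On $I$ we have $b_z=\beta[z=a]$, and also $x_a=x$ and $F_a=f_a$. So for every seed,

$$\sum_{z\in\Sigma}b_zF_z(x_z)=\beta f_a(x).\tag{2}$$

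**The circuit.** Divide the $W'$ sites into $P$ columns. Each consists of a *controller* of $L$ sites followed by $W$ sites for small lookups. The first controller contains the ports of the large lookup.

> **Algorithm 1: MERGE**
>
> Reset the scratch sites and compute $(g,a)$. For each group $g'$:
>
> 1. Compute $\beta=b\,[g=g']$ and prepare every seed qubit in $|+\rangle$.
> 2. Copy $(a,x,\beta,Y,Y')$ to all controllers with CNOTs.
> 3. For each $z\in\Sigma$, $P$ at a time: reset the small ports, XOR $(x_z,b_z)$ into them, apply $O_{F_z}$, and XOR $(x_z,b_z)$ into them again.
> 4. Undo the copies and apply $\mathrm H$ to every seed qubit.
> 5. Compute the error list $e$ from the seed register and cancel the phase $\chi$, both defined below.
> 6. Erase the seed register using $(a,e)$, discard $e$, and uncompute $\beta$.
>
> Finally, uncompute $(g,a)$.

**Error correction.** Suppose that no ordinary location and at most $t$ calls are faulty. In a given group, let call $z$ be followed by the Pauli operator $X^{u_z}Z^{e_z}$. Write $e_z=(\xi_z,\zeta_z)\in\mathbb F_2^\nu\times\mathbb F_2$.

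After step 3 the ports of that call hold $|u_z\rangle$, which depends on neither the input nor the seed. By (1) and (2), the exponent of the accumulated sign is

$$\beta f_a(x)+\chi+\langle\sigma,Y\rangle+\langle\sigma',Y'\rangle,$$

where $\langle\cdot,\cdot\rangle$ is the entrywise inner product and

$$\chi=\sum_z\big(\xi_z\cdot x+\zeta_z\beta\ell_a(z)\big),\quad
\sigma=\sum_z\xi_z\big(\phi(z)+\phi(a)\big)^{\mathsf T},\quad
\sigma'=\sum_z\zeta_z\,h(z)\phi(z)^{\mathsf T}.$$

Step 4 therefore leaves the state

$$(-1)^{\beta f_a(x)+\chi}\,|a,x,\beta\rangle\,|\sigma,\sigma'\rangle .$$

Row $i$ of $\sigma$ is the sketch of $\{z:(\xi_z)_i=1\}$, possibly with the point $a$ added. Lemma 3.1 recovers this set. The extra point can be removed because $a\notin\Sigma$. Row $i$ of $\sigma'$ is the sketch of $\{z:\zeta_z=h_i(z)=1\}$. Since $h$ is nonzero on $\Sigma$, the union of these sets is $\{z:\zeta_z=1\}$.

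Step 5 can thus compute the sorted list $e$ of pairs $(z,e_z)$ with $e_z\ne0$, and then compute and cancel $\chi$. The pair $(\sigma,\sigma')$ is a function of $(a,e)$, so step 6 erases it. The discarded list $e$ does not depend on the input. Each group therefore applies exactly the sign $(-1)^{\beta f_a(x)}$, and the product over groups is $O_f$. The replacement principle extends this to arbitrary faults on those calls.

**Resources.** Each classical function above has a circuit of size $t^{O(1)}$. For a suitable $L=t^{O(1)}$, each controller step runs reversibly and exactly on a line of $L$ sites in at most $L/2$ layers. There are $k\lceil|\Sigma|/P\rceil\le M/P+k$ rounds of calls. By App. A.2, copying one bit to all controllers takes $O(\kappa^j\min(\Delta,W'))$ layers, and this is done $O(nL)$ times. This gives $D'$.

Declare a large lookup faulty if it contains a faulty ordinary location or $t+1$ faulty calls. Different large lookups use disjoint locations. A union bound over these witnesses therefore factorizes over any set of locations, and gives the rate $q'$. ∎

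### 3.2 PROTECT circuit structure

We use standard constant-size gadgets, described in App. A.3. A cell of $\kappa$ sites holds one code block and some work qubits. The ideal decoder identifies its state space with $\mathbb C^2\otimes\mathcal S$, a logical qubit and a syndrome register. A subspace $\mathcal S_0\subseteq\mathcal S$ represents low-weight errors.

Every ordinary location has a *rectangle*, a circuit of depth $\tau$ on its one or two cells. If a rectangle contains at most five faults, then:

1. Its output syndromes lie in $\mathcal S_0$, whatever its input.
2. If its input syndromes lie in $\mathcal S_0$, or if the location is a reset, it acts ideally on the logical qubits.

**Lemma 3.3 (PROTECT).** *For a suitable constant $c_1$, the machine $\mathcal M(j,n,W,D,q)$ simulates*

$$\mathcal M\big(j+1,\ n,\ \lceil W/\kappa\rceil+n+1,\ \lceil D/\tau\rceil+O(n),\ q+O(n^2)p_j\big),$$

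*using $\tau$ layers per simulated layer.*

The lookup's dimensions are divided by $\kappa$ and $\tau$, so its physical dimensions grow only additively.

*Proof.* Replace every ordinary location by its rectangle. Replace a lookup by the following steps:

1. Decode its $n+1$ port cells and move the resulting qubits to the first $n+1$ sites.
2. Apply the level-$j$ lookup.
3. Move the qubits back, reset the other sites of the port cells, and re-encode.
4. Pad the duration to a multiple of $\tau$, then run an idle rectangle on every cell of the lookup.

Call a location *exposed* if it is the inner lookup, or if it lies in a port cell during step 1, step 3 or the padding. Each lookup has $O(n^2)$ exposed ordinary locations.

Call a rectangle *overloaded* if it has at least six faults. Declare a simulated ordinary location faulty if its own rectangle, or one immediately before it, is overloaded. Declare a simulated lookup faulty if it has a faulty exposed location or an overloaded final rectangle on a port.

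Regard all syndrome registers as part of the environment. By the two rectangle properties and the replacement principle, each ordinary location not declared faulty acts ideally. So does each lookup not declared faulty. It applies the ideal decoder, then $O_f$, and passes perfect codewords to rectangles that are not overloaded. Every other simulated location acts only on its own logical qubits and the environment, so it is a valid fault.

It remains to bound the rates. Each declared fault has a witness, which is either one exposed location or six locations of one rectangle. An exposed location serves only its own lookup. A rectangle serves at most three simulated locations: its own and two successors. Hence any $s$ rectangle witnesses, chosen for distinct simulated locations, contain at least $2s$ distinct locations in total.

Give each rectangle witness the weight $p_j^2$, and each exposed location its own rate. Any choice of witnesses for distinct locations is then entirely faulty with probability at most the product of their weights. Summing over choices gives rate $c_1p_j^2$ for ordinary locations, with $c_1=3\binom{2\kappa\tau}{6}$, and rate $q+O(n^2)p_j$ for lookups. ∎

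### 3.3 Overall depth and spacetime allocation

We now show that a reliable lookup fits in any physical region of area $O(2^n)$ that is wide enough and lasts long enough for signals to cross it.

Call a pair of integers $(n,\lambda)$ *admissible* if $n^{17}\le\lambda\le2^{n^{1/20}}$. Put $j(\lambda)=\lceil\log\lambda\rceil+1$, so that $p_{j(\lambda)}\le2^{-2\lambda}$.

**Lemma 3.4.** *There is a constant $C$ such that the following holds for all large $n_0$. Suppose every $n_0$-bit lookup has an exact noiseless circuit of width $W_0$ and depth $D_0$ on a line, with*

$$W_0,D_0\ge n_0^{34C},\qquad V_0:=W_0D_0\le4^{n_0}.\tag{3}$$

*Let $p\le2^{-2n_0^{17}}$. There is $\rho\le(1+O(n_0^{-4/5}))V_0/2^{n_0}$ with the following property. Let $(n,\lambda)$ be admissible with $n\ge n_0^{16}$. Put $A=V_0\lambda^C$ and $j=j(\lambda)$. If*

$$\omega\ge A,\qquad\theta\ge A\min(\Delta,\omega),\qquad\omega\theta\ge\rho2^n,\tag{4}$$

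*then the physical hardware simulates $\mathcal M(j,n,W,D,2^{-\lambda})$ for some $W,D$ with $\kappa^jW\le\omega$, $\tau^jD\le\theta$ and $WD\le2^{O(n)}$.*

Hypothesis (3) can always be met. Apply one multiply controlled $Z$ for each monomial of $bf(x)$, and pad the circuit. Its volume is $2^{n_0}\mathrm{poly}(n_0)$.

*Proof.* Let $n_{i+1}=n_i^4$. We induct on $n$, starting with the additional pair $(n_1,n_1^{17})$. Let $\nu$ be the largest $n_i$ with $n_i^4\le n$, and put $\mu=\nu^{17}$. Then $\nu^4\le n<\nu^{16}$, and $(\nu,\mu)$ is admissible.

We prove the claim with $\rho$ replaced by $\rho(n)$, where

$$\rho(n_0)=V_0/2^{n_0},\qquad\rho(n)=(1+c_3n^{-1/5})\rho(\nu),$$

and $c_3$ is a large constant. The supremum of these numbers obeys the stated bound on $\rho$.

**Parameters.** Take $L$ from Lemma 3.2 with $t=\lambda$. The quantities $n,L,\kappa^j,\tau^j$ are all $\lambda^{O(1)}$. Choose $R=\lambda^{c_2}$ to exceed a large constant multiple of $nL\kappa^j\tau^j$, with $c_2$ independent of $n_0$. Set

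$$C=2c_2+2,\qquad B=V_0\lambda^{C/2},\qquad V=\rho(\nu)2^\nu .$$

Since $\mu\le\lambda^{1/4}$,

$$B\ge nR,\qquad B\ge V_0\mu^C,\qquad A\ge n^2B,\qquad n^3V\le\rho(n)2^n .$$

If $\nu\ge n_1$, we also have $B^3\le V$. Indeed, $\log B=O(n_0+n^{1/20})$, whereas $\log V\ge\nu-n_0$ and $\nu\ge\max(n_0^4,n^{1/16})$.

**The small lookups.** We choose physical dimensions $\omega_1,\theta_1$ with

$$\omega_1\theta_1=V,\qquad nR\le\omega_1\le\omega/n,\qquad nR\le\theta_1\le\theta/n^2.\tag{5}$$

If $\nu=n_0$, take $(\omega_1,\theta_1)=(W_0,D_0)$. Here $\lambda=n_0^{68}$, so (5) follows from (3) and (4). The given circuits serve as level-0 lookups with rate $V_0p\le2^{-\mu}$.

Otherwise take $\theta_1=\min(V/B,\theta/n^2)$, so that $\omega_1=\max(B,n^2V/\theta)$. The inequalities above give (5). They also give $\theta_1\ge B\min(\Delta,\omega_1)$. To see this, note that either $\omega_1=B$ and $\theta_1\ge B^2$, or $\theta_1=\theta/n^2\ge B\min(\Delta,\omega)$. So the induction hypothesis applies to $(\nu,\mu)$ and $(\omega_1,\theta_1)$.

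In both cases we have $\nu$-bit lookups of rate $2^{-\mu}$, at a level at most $j$ whose ordinary rate is at most $2^{-2\mu}$. Apply PROTECT until level $j$ is reached. The ordinary rates at least halve at each step, and $\mu>\nu n$. The lookup rate therefore becomes

$$q\le2^{-\mu}+O(\nu^2)2^{-2\mu}\le2^{-2n}.$$

The physical width grows by $O(\nu\kappa^j)$ and the physical duration by $O(\nu\tau^j)$. A column of MERGE thus has physical width at most $\omega_1+R$, and a round lasts at most $\theta_1+R$.

**The large lookup.** Apply MERGE with $t=\lambda$ and $P=\min(M,\lfloor\omega/(\omega_1+R)\rfloor)$. The physical width is at most $\omega$. By (5), $M/P\le(1+O(1/n))M\omega_1/\omega+1$. The physical duration is at most

$$\begin{aligned}
\big(M/P+O(n)\big)(\theta_1+R)+R\min(\Delta,\omega)
&\le(1+O(n^{-1/5}))\frac{\rho(\nu)2^n}{\omega}+O(\theta/n)\\
&\le\left(\frac{1+O(n^{-1/5})}{1+c_3n^{-1/5}}+O(1/n)\right)\theta\ \le\ \theta .
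\end{aligned}$$

Since $P,\omega_1,\theta_1,R\le2^n$, the formulas of Lemma 3.2 give $W'D'\le2^{O(n)}$. The new fault rate is at most $2^{-n(\lambda+1)}+2^{O(n)-2\lambda}\le2^{-\lambda}$. ∎

Fixing one large $n_0$ fixes the threshold and makes $\rho$ and $V_0$ constants.

**Theorem 3.5.** *There are constants $p_{\rm th}>0$ and $c'$ such that the following holds for all large $n$. Consider a circuit on $u$ qubits with arbitrary connectivity and $G$ gates. Suppose $K$ of these are $n$-bit lookups and the rest are in $\{\mathrm{H,S,T,CNOT}\}$. Suppose also that*

$$\lambda:=n^{17}+\lceil\log(2uG/\epsilon)\rceil\le2^{n^{1/20}},\qquad Q\ge u\lambda^{c'}.$$

*On any connected bounded-degree graph with $Q$ qubits, diameter $\Delta$ and noise rate at most $p_{\rm th}$, the circuit can be run with failure probability at most $\epsilon$ in depth*

$$O(K2^n/Q)+G(u+\Delta)\lambda^{c'} .$$

*Proof.* Work at level $j=j(\lambda)$ and store the data in the first $u$ sites. Run the lookups on the sites that follow, using Lemma 3.4 with

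$$\omega=Q-(u+1)\kappa^j,\qquad\theta=\rho2^n/\omega+A\Delta .$$

For large $c'$ we have $\omega\ge\max(A,Q/2)$. Execute the gates one at a time. Moving the operands by SWAPs takes $O(nu)$ level-$j$ layers per gate, and each lookup takes at most $\theta$ physical layers. This gives the depth.

The sites in use contain at most $u^2G\,2^{O(n)}$ ordinary locations. The probability of any level-$j$ fault on them is at most $G2^{-\lambda}+u^2G\,2^{O(n)-2\lambda}\le\epsilon$. ∎

*Proof of Theorem 1.1.* Up to a global phase, $|\psi\rangle$ is prepared in stages $s=0,\dots,n-1$. Stage $s$ applies $\mathrm R_y$ and $\mathrm R_z$ to qubit $s+1$, with angles determined by the first $s$ qubits [26]. We spend more precision on the smaller tables, as in [9], and round the angles of stage $s$ to

$$k_s=\lceil\log(1/\epsilon)\rceil+n-s+6$$

bits. The total rounding error is at most $4\pi\sum_s2^{-k_s}\le\epsilon/4$.

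For each bit of each angle, look up the bit, apply a fixed rotation controlled by it, and look it up again to erase it. By the Solovay–Kitaev theorem, $\mathrm{polylog}(N/\epsilon)$ gates implement all the fixed rotations to total error $\epsilon/4$.

Make every lookup an $n'$-bit lookup, where $n'=n-\lceil2\log n\rceil$. Pad the smaller tables. Split each larger table by its leading address bits, giving piece $i$ the control bit $b\cdot[\text{prefix}=i]$. The number $K$ of lookups then satisfies

$$K2^{n'}\le4\sum_sk_s\,(2^s+2^{n'})=O(N\log(1/\epsilon)).$$

Both $u$ and $G$ are $\mathrm{polylog}(N/\epsilon)$. Theorem 3.5, with failure probability $\epsilon/2$, gives the depth. Lemma 2.1 gives optimality. ∎

## 4 Preparing Many Copies

Gui et al. [1] prepare many states by reusing ancillas, at a cost proportional to the number of states. Identical states can share that cost. Kretschmer [27] showed this for noiseless gate counts, using Uhlig's mass production [28]. The same saving holds for noisy, geometrically local spacetime.

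**Corollary 4.1.** *Fix $\gamma>0$. In Theorem 1.1, suppose $Q\ge N^\gamma$ and $Q\Delta\le N^{1-\gamma}$. If $\log w=o(n/\log n)$, then $w$ copies of an $\epsilon$-approximation of $|\psi\rangle$ can be prepared in total volume $O(N\log(1/\epsilon))$, with total failure probability at most $\epsilon$.*

*Proof.* Assume $w=2^k$, and run $w$ copies of the logical circuit above in step. Split a table into $s$ parts $f_1,\dots,f_s$. Put $f_0=f_{s+1}=0$ and $g_i=f_i+f_{i+1}$ for $0\le i\le s$. Then

$$f_a=\sum_{i<a}g_i=\sum_{i\ge a}g_i .$$

For two queries to parts $a\le a'$, use the first sum for one and the second sum for the other. Each $g_i$ receives at most one query. Unused tables receive control bit $0$. The routing is computed reversibly and then uncomputed.

Pair up the $w$ queries and apply this step $k$ times, with $s$ a power of two in $[k,2k)$. The queries become $(s+1)^k=N^{o(1)}$ single lookups, each in a table $s^k$ times smaller. The total table size grows by a factor $(1+1/s)^k\le e$. The resulting circuit has $u,G=N^{o(1)}$, so Theorem 3.5 applies. ∎

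## 5 Applications

Theorem 3.5 treats a whole algorithm at once. A prepared state can therefore be used directly in a block-encoding or a linear-system solver, with no decoding in between. We give two further consequences.

### 5.1 Unitary synthesis

**Corollary 5.1.** *Under the hypotheses of Theorem 1.1, with $c$ large enough, suppose $\epsilon\le1/N$ and $Q\Delta\Lambda\le N$. Every $n$-qubit unitary can be implemented fault-tolerantly to error $\epsilon$ in volume $O(N^2\log(1/\epsilon))$. Noiseless circuits on the same graph need this much in the worst case.*

*Proof.* Every unitary is a product of $O(N)$ single-qubit gates, each chosen by the values of the other $n-1$ qubits [29]. Each choice is specified by three rotation angles and a phase, and the phase can be applied as $\mathrm R_z$ on an ancilla. Round these to $O(\log(N/\epsilon))$ bits and proceed as for states.

This uses $u=O(n)$ qubits, $K=O(N\log(1/\epsilon))$ lookups on $n-1$ bits, and $G=N\,\mathrm{polylog}(N/\epsilon)$ gates. Theorem 3.5 gives the upper bound.

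For the lower bound, there are only $2^{O(QD)}$ circuits of depth $D$ on the graph. There are $(1/\epsilon)^{\Omega(N^2)}$ unitary channels at pairwise distance greater than $2\epsilon$. ∎

### 5.2 Table lookup with overhead close to one

Let $V^*(n)$ be the least product $WD$ such that every $n$-bit lookup has an exact noiseless circuit of depth $D$ on a line of $W$ qubits. The ports are at one end, and the other qubits start in $|0\rangle$.

**Corollary 5.2.** *For every $\eta>0$ there is $p_\eta>0$ with the following property. For all large $n$, every $n$-bit lookup can be performed on a line with noise rate $p_\eta$, with failure probability at most $2^{-n}$, in volume at most $(1+\eta)V^*(n)$.*

*Proof.* Let $\rho^*=\liminf V^*(n)/2^n$. Counting circuits gives $\rho^*>0$. If $\rho^*$ is infinite, Theorem 3.5 suffices. Otherwise take $n'$ large along a sequence attaining the limit, with optimal dimensions $W,D$.

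Only the first $n'+1+D$ sites can influence the ports. Counting gives $D(n'+1+D)=\Omega(2^{n'})$, so $D$ is exponential in $n'$. An initial reset layer is therefore negligible.

If $W\ge (n')^{35C}$, put $n_0=n'$. Otherwise place $2^k$ of these circuits side by side, where $k=\lceil35C\log n'\rceil$, after $O(n')$ sites for ports and workspace. Give circuit $i$ the remaining address and the control bit $b\cdot[\text{prefix}=i]$. Loading and unloading take $\mathrm{poly}(n')$ layers. This implements lookups on $n_0=n'+k$ bits.

In both cases (3) holds, and $V_0/2^{n_0}=(1+o(1))\rho^*$. For large $n'$, Lemma 3.4 thus gives $\rho\le(1+\eta/2)\rho^*$. Fix this choice, which determines $p_\eta$.

Now follow the proof of Theorem 3.5 for one lookup, on a line of $Q=\lceil2^{n/3}\rceil$ qubits. The volume is $(1+o(1))\rho2^n+Q^2\mathrm{poly}(n)$. Since $V^*(n)\ge(1-o(1))\rho^*2^n$, the claim follows. ∎

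## A Circuit implementations

### A.1 Ordering the hardware

Take a breadth-first spanning tree, which has diameter at most $2\Delta$. Let $\Gamma_0$ join all pairs at tree distance at most 3. This graph has bounded degree. The cube of a connected graph has a Hamiltonian path [30], and we number the vertices along such a path.

Let $J$ be an interval. The tree paths between consecutive vertices of $J$ form a subtree, every vertex of which is within distance 1 of $J$. This subtree contains the tree path between any two vertices of $J$. Moving each vertex of that path to a nearest vertex of $J$ gives a walk in $\Gamma_0[J]$. So every interval has diameter at most $2\Delta$.

To run a layer of $\Gamma_0$ on the original graph, divide its CNOTs into $O(1)$ classes with disjoint tree paths, and route each class there and back by SWAPs. One physical fault affects at most two locations of the layer. Each of those locations can be affected by only $O(1)$ physical locations. Noise of rate $p$ therefore becomes local stochastic noise of rate $O(\sqrt p)$. The reduction changes only the constants and the threshold.

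### A.2 Copying through occupied sites

We must XOR a source bit into a set of targets, in a graph of diameter $\delta$ and degree $d'$, leaving all other sites unchanged. We use a variant of ancilla-free fanout [31].

Root a breadth-first tree at the source. First apply CNOTs from parents to children, from the root downward. Then, from the deepest level upward, apply a CNOT to every non-root, non-target site from its parent. This linear circuit has depth $O(d'\delta)$. It acts as

$$(y_0,y)\mapsto(y_0,\ Uy+y_0\mathbf 1_{\rm targets}),$$

where $U$ is the same circuit with the gates controlled by the root removed. Running $U^{-1}$ first gives the required map.

### A.3 Rectangles

We use the following standard result ([22, 23] and [24, Sec. 4]). For every $t$ there is a stabilizer code encoding one qubit, with finite gadgets for preparing $|0\rangle$, for $\mathrm{H,S,T,CNOT}$ and for error correction, such that:

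- Error correction with $s\le t$ faults maps any input into the span of codewords carrying errors of weight at most $s$.
- If the input errors and the faults number at most $t$ in total, each gadget has the correct action after ideal decoding. A gate or preparation gadget then leaves errors of weight at most that total in each block.

A rectangle is a gadget followed by error correction on each output block. Its first layer resets the work qubits, or the whole cell in the case of a reset. Take $t=60$, and let $\mathcal S_0$ correspond to errors of weight at most 20. Both properties of Sec. 3.2 then hold for up to 20 faults.

These gadgets may use measurements and arbitrary connectivity. We remove both in the usual way [22].

**Measurements.** Copy each measured bit into 41 qubits and perform 11 rounds of restoration. In each round, every new copy is computed by its own majority circuit, from private copies of the old ones. Each classically controlled gate likewise computes its own control bit from private copies.

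With at most 10 faults, some restoration round is fault-free and makes all copies agree. Later faults corrupt at most 20 stored copies, so every fault-free majority circuit reads the agreed value. Each fault therefore amounts to at most two faults of the original gadget.

**Connectivity.** Run the gates one at a time, routing by SWAPs inside the one or two cells, which induce a connected graph. A faulty SWAP amounts to at most two faults before routing.

Five faults in the final rectangle thus amount to at most 20 in the original. Choose $\kappa$ large enough to hold all work qubits, including those needed for exact encoding and decoding. Pad all rectangles to a common depth $\tau$.
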